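\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\begin{document}
\title{On approximating the secrecy capacity\\ with uniform wiretap sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an acyclic unicast network with unit capacity links, any $z$ of which may be wiretapped, and with randomness at every node. Its secrecy capacity is either $0$ or lies between $1$ and the min-cut $C$. This paper shows that telling the two ends of this range apart is as hard as a gap version of index coding. For every $C\ge2$ and $\epsilon>0$, an index coding instance and an integer $b$ are mapped to a network of min-cut $C$. The secrecy capacity is $C$ if the instance has a linear code of rate $b$. It is at most $1+\epsilon$, for arbitrary codes, if the broadcast rate is at least $b+1$. The map is computable but not efficient, and $z$ depends on the instance. The construction also gives networks of secrecy capacity $C$ in which no linear code exceeds rate $1+\epsilon$, which is the largest possible separation. Finally, under the exponential time hypothesis, no polynomial time algorithm approximates the secrecy capacity within an almost polynomial factor when $C$ and $z$ are unrestricted.
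\end{abstract}

\section{Introduction}
In the secure network coding problem of Cai and Yeung \cite{CY}, a source sends a message across a network while an eavesdropper reads an unknown set of links. In the uniform setting all links have unit capacity and any $z$ of them can be read. If the min-cut is $C\ge z$, keys generated at the source give secrecy rate $C-z$. Keys generated at other nodes can raise the rate as far as $C$, and Huang, Ho, Langberg and Kliewer \cite{HHLK,HHLK18} proved that deciding whether they do is as hard as the $k$-unicast problem. Their networks have $z=1$, so the secrecy capacity is known beforehand to lie in $[C-1,C]$. This leaves open whether some cut-set bound, or some family of linear codes, always comes within a constant factor of it.

This paper considers that question. A scheme of Jain \cite{Jain} achieves rate $1$ whenever the secrecy capacity is positive, and so approximates it within the factor $C$. We show that any smaller factor, for any fixed $C\ge2$, would distinguish index coding instances that have a linear code of a given rate from those in which no code comes within a prescribed margin of that rate (Theorem \ref{main}). We also show that the factor $C$ is exactly the worst-case loss of linear codes (Theorem \ref{lin}). In both results $z$ is large. A separate short reduction gives hardness for polynomial time algorithms under the exponential time hypothesis (Theorem \ref{eth}).

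Cut-set bounds for the uniform setting are given in \cite{rev}, and the case of one key-generating node is solved in \cite{CLE}. For restricted wiretap sets or unequal capacities, hardness of the exact problem is due to Chan and Grant \cite{CG} and Cui et al.\ \cite{CHK}. Index coding is a natural starting point because general network coding reduces to it \cite{EEL}. Several exact questions about network codes and entropy are undecidable \cite{Li,Yashfe,bag1,bag2}. Those results do not supply the computable margin that Theorem \ref{main} needs, and we do not conclude that approximation is undecidable.

Our construction uses three known ideas. Series-parallel graphs represent sums and intersections of subspaces \cite{Haiman}. Composing an instance with itself amplifies a gap \cite{BKL,BGS}. Combining two characteristics defeats linear codes \cite{DFZ,BKL}. There are two new steps. First, we prove that the secrecy gap multiplies under composition even for nonlinear codes, which have no subspaces to intersect. Second, we shrink the amplified gap to the interval $[1,C]$ while keeping unit links. To do so we share each link among many relays, and show that removing a single link turns some of those relays into noise for the others.

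\section{Model}
A network is a directed acyclic multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with a source $S$, a destination $D$ and an integer $z$. Its min-cut from $S$ to $D$ is denoted by $C$. The source holds a uniform message $M$ of $nR$ bits, and every node has independent private randomness. In a code of length $n$, each link carries $n$ bits computed from what its tail holds and receives. We may take the private randomness to be finite, since a node chooses among finitely many functions.

Secrecy is perfect if the signals on every set of at most $z$ links are independent of $M$. It is strong if their mutual information with $M$ is $o(1)$, and weak if it is $o(n)$. The secrecy capacity $C_s$ is the supremum of the rates $R$ achievable with vanishing error and weak secrecy. All secure codes constructed below have zero error and perfect secrecy, so the results hold under each of the three requirements.

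A code is linear over a finite field $\F$ if each link carries $n$ symbols of $\F$, the message and the randomness are uniform vectors, and all encoding maps are linear. Its rate is the dimension of the message divided by $n$. The secrecy capacity over such codes, with $n$ unrestricted, is $C_\F$. Clearly $C_\F\le C_s\le C$.

\begin{proposition}[Jain \cite{Jain}]\label{jain}
If $C_s>0$ then $C_\F\ge1$ for every $\F$. Whether $C_s>0$ can be decided in polynomial time.
\end{proposition}
\begin{proof}
Assume $C\ge 1$, and discard the nodes with no directed path to $D$. Suppose at most $z$ links separate $S$ from $D$ in the underlying undirected graph. Given their signals, the two sides are independent, so $C_s=0$. Otherwise send a uniformly random $\F$-valued flow of value $M$: each node chooses its outgoing symbols uniformly subject to conservation. For any wiretap set there is an undirected path from $S$ to $D$ that avoids it. Adding flow along this path changes $M$ and leaves the wiretapped signals unchanged.
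\end{proof}

An index coding instance $\mathcal I$ has independent uniform messages indexed by $[K]=\{1,\dots,K\}$ and a nonempty set of receivers. Receiver $r$ wants message $d(r)$ and knows the messages in $\mathcal K_r\not\ni d(r)$. We put $\mathcal U_r=[K]\setminus(\mathcal K_r\cup\{d(r)\})$. A sender holding all the messages broadcasts one word. The rate is the length of that word divided by the common length of the messages. The broadcast rate $\beta$ is the infimum of the rates achievable with vanishing error, and $\beta_\F$ is the infimum over vector linear codes over $\F$. Splitting every message into $q$ messages, and every receiver into $q$ receivers, gives an instance $\mathcal I[q]$ with rates $q\beta$ and $q\beta_\F$. Hence a gap of $1$ between two integers can stand for any rational gap.

\section{Main Result}
\begin{theorem}\label{main}
Given an integer $C\ge2$, a rational $\epsilon\in(0,1]$, an index coding instance with $K$ messages and an integer $1\le b<K$, one can compute a network of min-cut $C$, together with its $z$, such that for every finite field $\F$:
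\begin{enumerate}
\item[(a)] if the instance has an $\F$-linear code of rate at most $b$, then $C_s=C_\F=C$;
\item[(b)] if $\beta_\F\ge b+1$, then $C_\F\le1+\epsilon$;
\item[(c)] if $\beta\ge b+1$, then $C_s\le1+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $C\ge2$ and $\rho<C$. Suppose an algorithm returns a rational $a$ with $a\le C_s\le\rho a$ on every network of min-cut $C$, for every $z$. Then from any index coding instance and any rational $\delta>0$ one can compute a number in $[\beta-\delta,\ \inf_\F\beta_\F+\delta]$. Such an algorithm for $C_\F$ in place of $C_s$ computes $\beta_\F$ to within $\delta$.
\end{corollary}
\begin{proof}
Take $\rho(1+\epsilon)<C$ and $q\ge1/\delta$. Apply the theorem to $\mathcal I[q]$ for each $b<qK$. Let $b^*$ be the least $b$ for which $a>1+\epsilon$, or $qK$ if there is none. Part (a) gives $q\beta_\F\ge b^*-1$. Part (c) gives $q\beta<b^*+1$, and in the linear case part (b) gives $q\beta_\F<b^*+1$. Output $b^*/q$.
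\end{proof}

By Proposition \ref{jain}, the factor $\rho=C$ is attained in polynomial time. The next four subsections prove Theorem \ref{main}.

\subsection{Networks from patterns}
A \emph{pattern} is a series-parallel graph with a left and a right terminal and with a label on each edge. Labels may repeat. Vertices other than the terminals are \emph{inner}. A \emph{half-edge} is a pair $(e,v)$ with $v$ an end of $e$. We say vertex and edge for patterns, and node and link for networks.

Given a subspace $V_\alpha$ of a finite-dimensional $\F$-space for each label $\alpha$, a pattern $P$ has a value $P(V)$. An edge labelled $\alpha$ has value $V_\alpha$, a series connection takes the intersection, and a parallel connection takes the sum. By induction, every linear map $\pi$ satisfies
\begin{equation}\label{map}
\pi(P(V))\subseteq P(\pi V).
\end{equation}
Let $\val_\F(P)$ be the supremum of $\dim P(V)/n$ over all $n$ and all assignments with $\dim V_\alpha\le n$.

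The network $\mathcal N(P,C)$ has a node for each vertex, edge, half-edge and label of $P$. The left terminal is $S$ and the right terminal is $D$. Its \emph{public} links are:
\begin{itemize}
\item $C$ links from each vertex other than $D$ to $D$;
\item one link from each edge to its label;
\item one link from each label to $D$.
\end{itemize}
Let $z$ be the number of public links. Each half-edge $(e,v)$ also has a bundle of $z+1$ links to $e$ and another such bundle to $v$. The network is acyclic and has min-cut $C$. We write $F_v$, $F_e$ and $Y_\alpha$ for the public signals sent by a vertex, an edge and a label.

\begin{lemma}\label{net}
If some assignment has $\dim V_\alpha\le n$ and $\dim P(V)\ge nC$, then $\mathcal N(P,C)$ has a linear code of rate $C$ with zero error and perfect secrecy. Conversely, $C_\F\le\val_\F(P)$.
\end{lemma}
\begin{proof}
Project onto an $nC$-dimensional subspace $W$ of $P(V)$. By \eqref{map} we may assume that $W$ is the whole space and equals $P(V)$. Let $M\in W$. If $e$ has label $\alpha$, the node $(e,v)$ draws a uniform key $\xi_{e,v}\in V_\alpha$. It sends the key over each of its bundles as $z+1$ additive shares, using fresh randomness for each bundle. Put
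\[
F_e=\xi_{e,u}+\xi_{e,v}\ \ (e=uv),\qquad F_S=M-\sum_{e\ni S}\xi_{e,S},\qquad F_v=-\sum_{e\ni v}\xi_{e,v}\ \ (v\text{ inner}).
\]
Each label sends the sum of its inputs. Then $D$ recovers $M$ by adding the public signals that it receives and subtracting its own keys.

Any $z$ shares are independent of the message and the keys, so it suffices to consider the public signals. Orient $P$ from left to right. By induction on $P$, each $x\in P(V)$ is the value of a flow $\theta$ from $S$ to $D$ in which $\theta_e$ lies in the subspace assigned to $e$. Add $x$ to $M$, add $\theta_e$ to the key at the tail of $e$, and subtract it from the key at the head. This bijection preserves all public signals, which proves perfect secrecy.

For the converse, take a linear code and measure information in symbols. Let $\Psi(M)$, with $\Psi$ onto a space $W$, be the largest linear function of $M$ that $D$ can compute. Then $\dim W$ is the information that $D$ has about $M$. Write $\Psi(M)$ as a linear function of the inputs of $D$, and let $V_\alpha\subseteq W$ be the image of the coefficient of $Y_\alpha$. Thus $\dim V_\alpha\le n$. The randomness of a label enters only one term and must drop out. Hence
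\[
\Psi(M)=\sum_vN_v+\sum_eN_e,
\]
where $N_D$ is linear in the bundles entering $D$, every other term is linear in the corresponding $F_v$ or $F_e$, and $N_e\in V_\alpha$ when $e$ has label $\alpha$. The randomness of a vertex or an edge drops out for the same reason. The randomness of $(e,v)$ enters only $N_e$ and $N_v$. Its two coefficients are therefore opposite, with image in $V_\alpha$.

Let $\phi$ be a functional on $W$ that vanishes on $P(V)$. There are functionals $\phi_v$ with $\phi_S=\phi$ and $\phi_D=0$ such that $\phi_u$ and $\phi_v$ agree on $V_\alpha$ whenever an edge $uv$ has label $\alpha$. This follows by induction on $P$, using $(A\cap B)^\perp=A^\perp+B^\perp$ for a series connection. Let $\phi_e$ be the functional at either end of $e$. All randomness cancels in
\[
\sum_{v\ne D}\phi_v(N_v)+\sum_e\phi_e(N_e),
\]
which therefore equals $\phi(\Psi(M))$. So the public links leak at least $\dim W-\dim P(V)$ symbols. Fano's inequality and weak secrecy give $nR\le\dim P(V)+o(n)$.
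\end{proof}

\subsection{Encoding the index coding instance}
Let $\mathcal L$ be a set of \emph{slots}. It consists of $x_1,\dots,x_K$, a set $T$ of $K-b$ slots, and a set $G_r$ of $b-1$ slots for each receiver $r$. Put $B_r=T\cup G_r$. For $j\in[K]$ let $\mathcal B_j$ consist of the sets
\[
\{x_j\},\qquad B_r\cup\{x_{d(r)}\}\ \text{ for every }r,\qquad B_r\ \text{ for every $r$ with }j\in\mathcal U_r .
\]
Each has between $1$ and $K$ elements. Put
\[
\gamma=K-\frac1{4K},\qquad \eta=\frac1{8K^2}.
\]
A polymatroid is a monotone submodular set function $f$ with $f(\emptyset)=0$. We write $f(A|B)=f(A\cup B)-f(B)$.

\begin{lemma}\label{poly}
Let $f$ be a polymatroid on $[K]\cup\mathcal L$ with $f(i)\le1$ for $i\in\mathcal L$ and $f(j|B)\le\eta$ for $j\in[K]$, $B\in\mathcal B_j$. If
\begin{equation}\label{star}
(b+1)\min_r f(d(r)\,|\,\mathcal U_r\cup T)\le f([K]\,|\,T),
\end{equation}
then $f([K])\le\gamma$.
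\end{lemma}
\begin{proof}
Write $f([K])=K-\Delta$. Fix a receiver $r$ and let $d=d(r)$. Since $f([K]\,|\,B_r\cup\{x_d\})\le K\eta$,
\[
f([K]\,|\,T)\le b+K\eta,\qquad f(B_r\cup\{x_d\})\ge K-\Delta-K\eta .
\]
For every $j$ we have $f(\{j,x_j\})\le1+\eta$. Hence $\Delta\ge-K\eta$ and $f(d)\ge1-\Delta-(K-1)\eta$, and so $f(x_d|d)\le\Delta+K\eta$. It follows that $f(B_r\cup\{d\})\ge K-2\Delta-2K\eta$. On the other hand $f(B_r\cup\mathcal U_r)\le K-1+K\eta$. Therefore
\[
f(d\,|\,\mathcal U_r\cup T)\ge f(d\,|\,\mathcal U_r\cup B_r)\ge1-2\Delta-3K\eta .
\]
Now \eqref{star} and $b+1\le K$ give
\[
1\le(b+1)(2\Delta+3K\eta)+K\eta\le2K\Delta+4K^2\eta ,
\]
so $\Delta\ge1/(4K)$.
\end{proof}

For general codes, \eqref{star} will come from a standard random coding argument.

\begin{lemma}\label{rc}
Let $X=(X_1,\dots,X_K)$, $\Omega$ and $J$ be finite random variables, with the $X_j$ independent given $J$. Then
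\[
\beta\cdot\min_r I(X_{d(r)};\Omega,X_{\mathcal K_r}|J)\le I(X;\Omega|J).
\]
\end{lemma}
\begin{proof}
We may assume the minimum is positive. Take $R>0$ below it and $R'>I(X;\Omega|J)$. Draw an i.i.d.\ sequence $J^N$. Conditionally on it, draw $2^{NR}$ independent words $X_j^N$ for each message $j$, and $2^{NR'}$ independent words $\Omega^N$. The words selected by the messages, together with $J^N$, are i.i.d.\ with the law of $(X,J)$. By the covering lemma \cite[Ch.~3]{EK}, with high probability some word $\Omega^N$ is jointly typical with them. The sender broadcasts its index.

Receiver $r$ looks for a word $X_{d(r)}^N$ that is jointly typical with $(J^N,\Omega^N,X^N_{\mathcal K_r})$. Given $J^N$, the wrong words are independent of this triple, so by the packing lemma \cite[Ch.~3]{EK} the error probability vanishes. Fixing a good choice of $J^N$ and the codebooks gives $\beta\le R'/R$.
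\end{proof}

\subsection{The construction, and parts (a) and (b)}
Choose an integer $k\ge4K^2\ln(2C/\epsilon)$ and put $s=\lfloor K^k/C\rfloor$. Then $K^k\ge C$, so $s\ge K^k/(2C)$ and
\begin{equation}\label{eps}
\gamma^k/s\le2C\left(1-\tfrac1{4K^2}\right)^k\le\epsilon .
\end{equation}

\emph{Amplifying the gap.} We define patterns $P_{h,w}$ for $h\ge0$ and $w\ge1$. The pattern $P_{0,w}$ is a single edge. For $h\ge1$ put
\[
w'=w\sum_j|\mathcal B_j|,\qquad m=16\,s\,w\,K^{2h+1}.
\]
For each slot $i$, let $P^i$ be $P_{h-1,w'}$ with $i$ prefixed to every label.
\begin{itemize}
\item The \emph{block} of a set $B$ of slots is the parallel connection of one copy of $P^i$ for each $i\in B$.
\item A \emph{$j$-segment} is the series connection of the blocks of all $B\in\mathcal B_j$.
\item The \emph{$j$-branch} is the series connection of $m$ copies of the $j$-segment.
\end{itemize}
Then $P_{h,w}$ is the parallel connection of the $K$ branches. Its label set is $\mathcal L^h$, each terminal has degree at most $K^{2h}$, and
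\begin{equation}\label{rec}
P_{h,w}(V)=\sum_{j\in[K]}\ \bigcap_{B\in\mathcal B_j}\ \sum_{i\in B}P^i(V).
\end{equation}
The repetition of segments does not affect this value and is needed only for part (c). Let $P=P_{k,1}$, $\Lambda=\mathcal L^k$ and $\lambda=|\Lambda|\ge s$.

\emph{Scaling down.} The pattern $\hat P$ has labels $(\tau,u)$, where $\tau$ is an $s$-element subset of $\Lambda$ and $0\le u\le s\lambda$. A label is a \emph{cutter} if $u=0$ and a \emph{carrier} otherwise. To form $\hat P$, replace every edge of $P$ labelled $\ell$ by the following \emph{$\ell$-path}. It has one edge for each carrier $(\tau,u)$ with $\ell\in\tau$. Before, between and after these edges it has a string of edges in which each cutter $(\tau,0)$ with $\ell\in\tau$ occurs exactly once.

The network of Theorem \ref{main} is $\mathcal N(\hat P,C)$.

\begin{proof}[Proof of (a)]
Let $E:\F^{Kn}\to\F^{bn}$ be the index code. By adding broadcast symbols we may assume that $E$ is onto. Let $W_j$ be the coordinate subspace of message $j$. Decodability at receiver $r$ means that $W_{d(r)}$ meets $\ker E+\sum_{j\in\mathcal U_r}W_j$ trivially. Extend the latter space to a complement $H_r$ of $W_{d(r)}$.

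Assign $W_j$ to the slot $x_j$. Split $\ker E$ into $n$-dimensional subspaces for the slots in $T$, and split a complement of $\ker E$ in $H_r$ in the same way for the slots in $G_r$. The slots of every $B\in\mathcal B_j$ now span a space containing $W_j$.

We claim that $P_{h,w}$ has an assignment with dimensions at most $n^h$ whose value has dimension at least $(Kn)^h$. This is clear for $h=0$. For the induction step, take the direct sum of $(Kn)^{h-1}$ copies of the slot assignment. For each slot $i$, take the direct sum of $n$ copies of the assignment for $P_{h-1,w'}$, and apply a linear map that carries its value onto the space of slot $i$. The claim follows from \eqref{map} and \eqref{rec}.

Let $(V_\ell)$ be the resulting assignment for $P$. Assign $\sum_{\ell\in\tau}V_\ell$ to each label $(\tau,u)$. These spaces have dimension at most $sn^k$, and the value of an $\ell$-path contains $V_\ell$. So the value of $\hat P$ has dimension at least $K^kn^k\ge Csn^k$, and Lemma \ref{net} applies.
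\end{proof}

\begin{proof}[Proof of (b)]
We first show $\val_\F(P_{h,w})\le\gamma^h$ by induction. By \eqref{rec}, it suffices to consider subspaces $W_i$ ($i\in\mathcal L$) of dimension at most $c$, to put $W_j=\bigcap_{B\in\mathcal B_j}\sum_{i\in B}W_i$ for $j\in[K]$, and to prove $\dim\sum_{j\in[K]}W_j\le\gamma c$. The polymatroid $f(A)=c^{-1}\dim\sum_{a\in A}W_a$ has $f(i)\le1$ and $f(j|B)=0$. By Lemma \ref{poly}, it remains to check \eqref{star}.

Let $t=c\min_rf(d(r)\,|\,\mathcal U_r\cup T)$, which we may assume is positive. Extend scalars to a large finite extension of $\F$. Choose linear maps from a $t$-dimensional message space into each $W_j$, so that for every $r$ the map into $W_{d(r)}$ is injective modulo $\sum_{a\in\mathcal U_r\cup T}W_a$. This is possible because each condition asks that a nonzero polynomial not vanish. Broadcasting the sum of the images modulo $\sum_{i\in T}W_i$ is an $\F$-linear index code of rate $cf([K]\,|\,T)/t$. This rate is at least $b+1$, which is \eqref{star}.

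Now assign subspaces of dimension at most $n$ to the labels of $\hat P$, and let $V_\ell$ be the value of an $\ell$-path. Any $s$ of the $V_\ell$ span a space of dimension at most $n$. Start with $U=0$, and keep adding to $U$ any $V_\ell$ that raises its dimension by more than $n/s$. This stops after fewer than $s$ steps, with $\dim U\le n$. Modulo $U$, every $V_\ell$ has dimension at most $n/s$. So \eqref{map} gives $\dim P(V)\le n+\gamma^kn/s$. By \eqref{eps},
\begin{equation}\label{valhat}
\val_\F(\hat P)\le1+\epsilon,
\end{equation}
and Lemma \ref{net} applies.
\end{proof}

\subsection{Part (c)}
The induction for general codes treats several copies of a pattern at once. Consider disjoint copies of a pattern, all using the same labels. A \emph{protocol} on them consists of the following finite random variables.
\begin{itemize}
\item There is a variable $Q$, a \emph{key} for each half-edge, and a \emph{seed} for each edge, inner vertex and label. All keys and seeds are mutually independent given $Q$.
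\item Each edge $e$ has a signal $F_e$ with at most $2^n$ values. It is a function of $Q$, the two keys of $e$ and the seed of $e$.
\item Each inner vertex $v$ has a signal $F_v$. It is a function of $Q$, the keys at $v$ and the seed of $v$.
\item Each label $\alpha$ has an output $Y_\alpha$. It is a function of $Q$, the seed of $\alpha$, and the tuple $F^\alpha$ of signals of the edges labelled $\alpha$. It satisfies
\begin{equation}\label{cap}
I(Y_\alpha;F^\alpha|Q)\le n/s .
\end{equation}
\end{itemize}
Let $L$ and $Z$ be the tuples of keys at the left and the right terminals. Put $X=(L,Z)$ and $Y=(Y_\alpha)$. A \emph{separator} is a set $\Gamma$ of edges whose removal disconnects the two terminals of every copy. Let $J_\Gamma$ consist of $Q$, all vertex signals, and the signals of all edges outside $\Gamma$.

We will use the following observation twice. Remove a separator, call everything still connected to a left terminal the left part, and call the rest the right part. Assign each key to the part containing its vertex. Every remaining signal is then a function of $Q$ and the keys and seeds of one part. So \emph{given $Q$, the keys and signals of the left part are independent of those of the right part}. In particular,
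\begin{equation}\label{sep}
I(L;Z|J_\Gamma)=0 .
\end{equation}

\begin{lemma}\label{prod}
Suppose $\beta\ge b+1$. Every protocol on at most $w$ copies of $P_{h,w}$ has a separator $\Gamma$ with
\[
I(X;Y|J_\Gamma)\le\gamma^hn/s .
\]
\end{lemma}
\begin{proof}
For $h=0$, let $\Gamma$ contain all edges and use \eqref{cap}. Let $h\ge1$ and put $c=\gamma^{h-1}n/s\ge n/s$.

\emph{Step 1: choosing a segment that leaks little.} Fix $j$, and consider the $j$-branches of all copies together. Let $X_j=(L_j,Z_j)$ be their terminal keys. Let $F_{<t}$ be their signals to the left of the $t$th segment, including that of its left terminal when $t>1$. Let $F_{<m+1}$ be all their signals. Define $F_{>t}$ symmetrically for $0\le t\le m$, and put
\[
a_t=I(L_j;F_{<t}|Q),\qquad a'_t=I(Z_j;F_{>t}|Q).
\]
At most $wK^{2h-1}$ edges of these branches meet a left terminal. The remaining signals are jointly independent of $L_j$ given $Q$. Hence $0\le a_1\le\dots\le a_{m+1}\le nwK^{2h-1}$, and symmetrically for $a'_t$. So some $t=t_j$ in $\{1,\dots,m\}$ satisfies
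\begin{equation}\label{leak}
(a_{t+1}-a_t)+(a'_{t-1}-a'_t)\le\frac{2nwK^{2h-1}}m=\frac{\eta n}s\le\eta c .
\end{equation}
Call the $t_j$th segment of every $j$-branch \emph{active}.

\emph{Step 2: applying the induction hypothesis.} For each slot $i$, the active segments contain at most $w'$ copies of $P^i$. Let $Y^i$ be the outputs of the labels of $P^i$. Let $Q_i$ consist of $Q$ and the signals of the inactive edges with these labels.

With $Q_i$ in place of $Q$, the active copies of $P^i$ carry a protocol with outputs $Y^i$. Indeed, the added signals use only keys and seeds of inactive edges, so independence is preserved. The signals of other labels do not affect \eqref{cap}, and moving part of $F^\alpha$ into the conditioning preserves it by the chain rule. So there is a separator $\Gamma_i$ of these copies with
\begin{equation}\label{ih}
I(X^i;Y^i|J_i)\le c .
\end{equation}
Here $X^i$ is their tuple of terminal keys, and $J_i$ consists of $Q_i$ and their signals outside $\Gamma_i$.

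The union $\Gamma$ of the $\Gamma_i$ is a separator of the copies of $P_{h,w}$. Put $J=J_\Gamma$. It contains every $J_i$. Branches with different $j$ share no keys or seeds, so $X_1,\dots,X_K$ are independent given $J$.

\emph{Step 3: a polymatroid.} Put $U_j=X_j$ for $j\in[K]$ and $U_i=Y^i$ for $i\in\mathcal L$. For $A\subseteq[K]\cup\mathcal L$ let $U_{-A}$ denote the variables outside $A$, and define
\[
c\,f(A)=\sum_{a\in A}H(U_a|J)-H(U_A|U_{-A},J).
\]
Up to scale, this is the dual of the entropy polymatroid. For $a\notin A$,
\begin{equation}\label{marg}
c\,f(a|A)=I(U_a;U_{-(A\cup\{a\})}|J).
\end{equation}
This is nonnegative and nonincreasing in $A$, so $f$ is a polymatroid. Let $\Omega=(Y^i)_{i\in\mathcal L\setminus T}$. By \eqref{marg}, the chain rule and the conditional independence of the $X_j$,
\[
cf([K])=I(X;Y|J),\qquad cf([K]\,|\,T)=I(X;\Omega|J),\qquad cf(d(r)\,|\,\mathcal U_r\cup T)=I(X_{d(r)};\Omega,X_{\mathcal K_r}|J).
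\]
Thus Lemma \ref{rc} gives \eqref{star}. Once the other two hypotheses of Lemma \ref{poly} are checked, that lemma gives $I(X;Y|J)\le\gamma c$, as required.

\emph{Step 4: $f(i)\le1$.} Let $\Theta$ be the keys and seeds that do not belong to the protocol of Step 2 for slot $i$. Given $Q_i$, they are independent of that protocol. Moreover $U_{-\{i\}}$ and $J$ are functions of $(X^i,\Theta,J_i)$. Hence by \eqref{ih},
\[
cf(i)=I(Y^i;U_{-\{i\}}|J)\le I(Y^i;X^i,\Theta|J_i)=I(Y^i;X^i|J_i)\le c .
\]

\emph{Step 5: $f(j|B)\le\eta$ for $B\in\mathcal B_j$.} Let $\Gamma'$ be the part of $\Gamma$ inside the blocks of $B$ in the active $j$-segments. It separates the terminals of every $j$-branch. Let $F'$ be the signals of the $j$-branches outside $\Gamma'$, and let $J'\subseteq F'$ be those outside $\Gamma$.

No output $Y^i$ with $i\notin B$ uses a signal of $\Gamma'$. So $U_{-(B\cup\{j\})}$ is a function of $Q$, $F'$, and keys and seeds outside the $j$-branches. Given $Q$, the latter are independent of these branches. Therefore
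\[
cf(j|B)\le I(X_j;F'|J',Q).
\]
Split the $j$-branches along $\Gamma'$ into a left and a right part. By the observation above, the last quantity equals
\[
I(L_j;F'_{\rm left}|J'_{\rm left},Q)+I(Z_j;F'_{\rm right}|J'_{\rm right},Q).
\]
Within these branches $\Gamma$ lies in segment $t=t_j$. Hence $F_{<t}\subseteq J'_{\rm left}\subseteq F'_{\rm left}\subseteq F_{<t+1}$, and the first term is at most $a_{t+1}-a_t$. Likewise the second is at most $a'_{t-1}-a'_t$. Now apply \eqref{leak}.
\end{proof}

\begin{proof}[Proof of (c)]
Take any code of length $n$ for $\mathcal N(\hat P,C)$. Regard the pair of bundle signals sent by a half-edge as its key, and the private randomness of a vertex or an edge as its seed. Let $Q_0$ be the private randomness of all labels. These variables and $M$ are mutually independent. We will discard one link and obtain a protocol on $P$.

\emph{Step 1: choosing carriers.} Let $\alpha=(\tau,u)$ be a carrier and let $\ell\in\tau$. Let $F_{\ell,\alpha}$ be the signals of the $\alpha$-edges in all $\ell$-paths. Let $O_{\ell,\alpha}$ be the signals of all other edges and interior vertices of these paths. For $A\subseteq\tau$ put
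\[
\varphi_\alpha(A)=H\big(Y_\alpha\,\big|\,Q_0,(O_{\ell,\alpha})_{\ell\in\tau},(F_{\ell,\alpha})_{\ell\in\tau\setminus A}\big)\in[0,n].
\]
For $\ell\notin A$, call $\alpha$ \emph{cheap} for $(A,\ell)$ if $A\cup\{\ell\}\subseteq\tau$ and $\varphi_\alpha(A\cup\{\ell\})-\varphi_\alpha(A)\le n/s$.

There is a set $A\subseteq\Lambda$ with $|A|<s$ such that every $\ell\notin A$ has at least $\lambda$ cheap carriers. Otherwise we could choose distinct $\ell_1,\dots,\ell_s$ in turn, so that each pair $(\{\ell_1,\dots,\ell_{t-1}\},\ell_t)$ has fewer than $\lambda$ cheap carriers. One of the $s\lambda$ carriers $\alpha$ with $\tau=\{\ell_1,\dots,\ell_s\}$ would then be cheap for none of these pairs. This would give $\varphi_\alpha(\tau)>n$, which is impossible.

Fix such an $A$. Choose distinct carriers $\alpha_\ell$, for $\ell\notin A$, with $\alpha_\ell$ cheap for $(A,\ell)$. Choose also a cutter $\sigma=(\tau_0,0)$ with $A\subseteq\tau_0$.

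\emph{Step 2: the protocol.} Cut every $\ell$-path into pieces by removing its $\alpha_\ell$-edge if $\ell\notin A$, and all its $\sigma$-edges if $\ell\in A$. A piece owns those keys of the path that are at its vertices. It also owns the seeds of its edges and of its vertices interior to the path. Different pieces are independent. In the first case there are only two end pieces. In the second case the two end pieces contain no carrier edge, and each middle piece contains exactly one.

Call a carrier edge in a middle piece a \emph{mask} if its label is one of the chosen carriers. Let $Q$ consist of $Q_0$, the signals of all vertices interior to the paths, and the signals of all edges that are neither removed nor masks. Each of these signals is a function of one piece. So the pieces and the remaining seeds are still independent given $Q$.

For an edge $e$ of $P$ labelled $\ell$, take the two end pieces of its path as its two keys. The inner vertices of $P$ keep their seeds and signals. If $\ell\in A$, let $F_e$ and $Y_\ell$ be constant. If $\ell\notin A$, let $e$ inherit the seed and signal of the removed edge, put $Y_\ell=Y_{\alpha_\ell}$, and let the seed of $\ell$ consist of all middle pieces with a mask labelled $\alpha_\ell$.

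The chosen carriers are distinct, so no piece is used twice. For the same reason, every input of the node $\alpha_\ell$ is part of $F^\ell=F_{\ell,\alpha_\ell}$, is part of $Q$, or is determined by the seed of $\ell$.

To check \eqref{cap}, fix $\ell\notin A$ and write $\alpha=\alpha_\ell=(\tau,u)$. Enlarge $Q$ to $Q^+$ by adding $O_{\ell',\alpha}$ for every $\ell'\in A$, and all signals of the $\ell'$-paths for every $\ell'\notin A\cup\{\ell\}$. The part of $Q$ that comes from the $\ell$-paths is exactly $O_{\ell,\alpha}$. The added variables come from other paths, so they are independent of $F_{\ell,\alpha}$ given $Q$. Hence
\[
I(Y_\alpha;F_{\ell,\alpha}|Q)\le I(Y_\alpha;F_{\ell,\alpha}|Q^+)=\varphi_\alpha(A\cup\{\ell\})-\varphi_\alpha(A)\le n/s .
\]
The equality holds because $Q^+$ differs from the conditioning in $\varphi_\alpha(A\cup\{\ell\})$ only by the signals of the $\ell'$-paths with $\ell'\notin\tau$. These are independent of all the other variables involved.

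\emph{Step 3: the rate.} We now have a protocol on $P=P_{k,1}$, with outputs $Y=(Y_\ell)_{\ell\in\Lambda}$. Take the separator $\Gamma$ of Lemma \ref{prod} and put $J=J_\Gamma$. The output of every label of $\hat P$ other than $\sigma$ and the chosen carriers is a function of $Q$. So all inputs of $D$ are functions of $(Z,Y,J,F_S,Y_\sigma)$. Since $H(Y_\sigma)\le n$, Fano's inequality gives
\[
nR\le n+I(M;Z,Y,J,F_S)+o(n).
\]
The tuple $(Y,J,F_S)$ is a function of $Q_0$ and the public signals of the vertices and edges of $\hat P$. The variable $Q_0$ is independent of those signals and $M$ jointly. The wiretapper can read all $z$ public links, so $I(M;Y,J,F_S)=o(n)$.

Finally, $F_S$ is a function of $L$, $M$ and the randomness of $S$. So $(M,F_S)\to L\to(Z,Y,J)$ is a Markov chain, and
\[
I(M;Z|Y,J,F_S)\le I(L;Z|Y,J)\le I(L;Z|J)+I(X;Y|J)\le\gamma^kn/s ,
\]
by \eqref{sep} and Lemma \ref{prod}. With \eqref{eps} this gives $R\le1+\epsilon$.
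\end{proof}

\subsection{The loss of linear codes}
By Proposition \ref{jain}, every network satisfies $C_s\le C\cdot C_\F$. This cannot be improved, even if the field is chosen to suit the network.

\begin{theorem}\label{lin}
For every $C\ge2$ and $\epsilon>0$ there is a network of min-cut $C$, with a suitable $z$, such that $C_s=C$ and $C_\F\le1+\epsilon$ for every finite field $\F$.
\end{theorem}
\begin{proof}
Blasiak, Kleinberg and Lubetzky \cite{BKL} derive two index coding instances with seven messages from the Fano and non-Fano matroids. There is a constant $\delta_0>0$ for which they have the following properties. The first has a linear code of rate $4$ over $\F_2$, and has $\beta_\F\ge4+\delta_0$ in odd characteristic. The second has a linear code of rate $4$ over $\F_3$, and has $\beta_\F\ge4+\delta_0$ in characteristic $2$.

Split each message into $q\ge1/\delta_0$ parts and take $b=4q$. Let $\hat P_2$ and $\hat P_3$ be the resulting patterns, with disjoint label sets. Let $P^*$ be their series connection, with common vertex $v$, and consider $\mathcal N(P^*,C)$. The value of $P^*$ is the intersection of the two values. For every $\F$, one of the two patterns satisfies \eqref{valhat}. So $C_\F\le1+\epsilon$ by Lemma \ref{net}.

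To approach rate $C$, run the binary code of Lemma \ref{net} on $\hat P_2$, with $v$ as right terminal. The destination receives the public signals of the labels and of the vertices other than $v$. To decode $M$ it lacks only the sum $M'\in\F_2^{nC}$ of the keys at $v$. Node $v$ maps $M'$ injectively into $\F_3^{n'C}$ and sends it as the message of the ternary code on $\hat P_3$.

The public signals of the second code have the same law for every $M'$ and use fresh keys. They are therefore independent of everything in the first code. Any $z$ shares again reveal nothing, so secrecy is perfect. By repeating both codes we may take $3^{n'}\ge2^n$ and $n'\log_23=(1+o(1))n$. The rate then tends to $C$.
\end{proof}

\subsection{Polynomial time algorithms}
The networks of Theorem \ref{main} are too large to give a lower bound on running time. Such a bound follows from a simpler construction when $C$ may grow. It adapts the connection with network interdiction in \cite{CHK}, and the connection between interdiction and dense subgraphs in \cite{CZ}.

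\begin{theorem}\label{eth}
Assume the exponential time hypothesis. There is a constant $c>0$ such that no polynomial time algorithm approximates $C_s$ within a factor $|\mathcal E|^{1/(\log\log|\mathcal E|)^c}$ on all networks, with $z$ part of the input.
\end{theorem}
\begin{proof}
Let $G$ be a simple graph with $\nu$ vertices and $\mu$ edges, and let $1\le t\le\mu$. Let $\kappa$ be the least number of vertices spanned by $t$ edges. Create a node for each vertex, with one link to $D$. For each edge $e$ create a relay, with one link to each end of $e$, and a key node. Add bundles of $\mu+2$ links from $S$ to the relay, and from the key node to the relay and to $D$. Put $z=(\mu-t)(\mu+2)$. We claim that $C_s=\kappa$.

Choose $t$ edges that span $\kappa$ vertices, and wiretap the bundles from $S$ to the other $\mu-t$ relays. Apart from the links of those $\kappa$ vertices, the inputs of $D$ depend on $S$ only through wiretapped signals. Hence $C_s\le\kappa$.

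Conversely, over a large field choose vectors $y_u\in\F^\kappa$, one for each vertex, any $\kappa$ of which are independent. For $e=uv$ let $V_e$ be the span of $y_u$ and $y_v$. The source draws shares $M_e\in V_e$ uniformly subject to $\sum_eM_e=M\in\F^\kappa$. The key node of $e$ draws a uniform $\xi_e\in V_e$. Each bundle carries its two symbols by a wiretap code that is secure against any $\mu$ of its links \cite{OW}. The relay sends the two coordinates of $M_e+\xi_e$ in the basis $y_u,y_v$ to $u$ and $v$. Each vertex sends the sum of its inputs. Then $D$ can compute $\sum_e(M_e+\xi_e)$ and subtract the keys.

Since $z<(\mu-t+1)(\mu+1)$, at least $t$ edges have no bundle with more than $\mu$ wiretapped links. Their shares remain hidden by their keys. Their spaces $V_e$ span $\F^\kappa$, so the other shares are independent of $M$. This proves the claim.

Manurangsi \cite{Man} proved the following under the exponential time hypothesis, for some constant $c_0>0$. No polynomial time algorithm, given $G$ and $g$, distinguishes graphs containing a $g$-clique from graphs in which every $g$ vertices span at most $\delta\binom g2$ edges, where $\delta=\nu^{-1/(\log\log\nu)^{c_0}}$.

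Take $t=\binom g2$. We may assume $1\le t\le\mu$, as the other inputs are trivial. In the first case $\kappa=g$. In the second, averaging over $g$-subsets gives $t\le\delta\binom\kappa2$, so $\kappa\ge g/(2\sqrt\delta)$. Since $\nu\le|\mathcal E|=O(\nu^4)$, the theorem follows with $c=c_0+1$.
\end{proof}

Two restrictions in Theorem \ref{main} remain. Part (a) needs a linear index code, because many relays add their signals on one link, and we do not know whether nonlinear index codes can be used there. Also, $z$ grows with the instance. For fixed $z$, the rate $\max(1,C-z)$ approximates any positive secrecy capacity within the factor $z+1$, and we do not determine the best factor in that case.

\end{document}
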